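# Decentralized Supply Chain Formation: A Polynomial Market Protocol for All Networks with Guaranteed Competitive Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Walsh and Wellman proposed forming supply chains through one (M+1)st-price auction per good, with myopic, non-strategic bidders. They proved convergence to approximate competitive equilibrium on trees and, for a variant, on networks without input complementarities. We give a protocol of the same kind that converges on every network that has a competitive equilibrium for all costs and values. No protocol can guarantee arbitrarily accurate equilibria on a larger class of networks. Our bidders may lower offers as well as raise them, follow a common schedule of increments, and know an upper bound $R$ on consumer values. Each auction waits for its own bidders before quoting. On any such network of size $m$, under arbitrary finite message delays, the protocol stops at an $\varepsilon$-equilibrium within $O((m+\log(R/\varepsilon))^5)$ rounds. The bound holds in expectation if ties are removed at random, and always if they are removed by serial numbers. No agent loses money and no input is wasted. The proof rests on a proximity bound for prices that needs neither substitutability nor unimodularity.

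## 1. Introduction

A firm that needs several inputs must negotiate for them in separate markets, while it negotiates the sale of its output in yet another. Its suppliers and customers face the same task. Competitive prices would coordinate all of these decisions, but the participants must discover them from local information.

Walsh and Wellman (2003) formalized this problem with task dependency networks, and proposed the market protocol SAMP-SB to solve it. Their analysis leaves a gap between the networks on which equilibria exist and those on which bidding finds them. Equilibria exist on all polytrees and on all networks without input complementarities (their Theorems 1 and 2). Convergence is proved for polytrees with a single consumer and, under a modified policy, for networks without input complementarities (their Theorems 13 and 14). Neither guarantee covers complementary inputs together with competing consumers. Moreover, their bound on meaningful bids grows with the ratio of values to the bid increment, and the total number of bids can be exponential in the size of the network.

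We close this gap with a modified protocol. Call a network *priceable* if it has a competitive equilibrium for all costs and values. Our main result, Theorem 6, is that the protocol reaches an $\varepsilon$-equilibrium on every priceable network, with a number of messages polynomial in the network size and in $\log(R/\varepsilon)$. Here $R$ is a public bound on values, and the count is an expectation unless serial numbers are available to remove ties. When the efficient plan is unique, the protocol can reach an exact equilibrium.

The principal change is small. In SAMP-SB, a producer raises its offer for an input when it is losing that input and winning its output. We have it also lower the offer in the opposite situation. We retain the assumption of non-strategic bidding, but give up ascending prices, immediate quotes, and guaranteed termination on networks that are not priceable.

Section 2 specifies the problem, and Section 3 shows the difficulty with ascending offers. Section 4 treats equilibrium prices. Section 5 presents the protocol and its properties. Section 6 reviews related work, and Section 7 lists open questions. All proofs are in Appendix A.

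## 2. The Supply Chain Formation Problem

### 2.1 Example: Two Contested Inputs

In Network CONTEST, two machine shops each supply one time slot at no cost. These are goods 1 and 2. An assembler, also at no cost, can turn the pair of slots into good 3. For $i=1,2,3$, consumer $c_i$ wants good $i$ and values it at $v_i$. The assembler should operate if $v_3>v_1+v_2$ and stay out if $v_3<v_1+v_2$. The network has no undirected cycle, so it is a polytree and always has an equilibrium.

### 2.2 Problem Specification

We use the model of Walsh and Wellman. A ***task dependency network*** is a finite directed acyclic graph on goods $G$ and agents $A$, which we take to have no isolated vertices. A ***producer*** $\pi$ has one edge to its output good, one input edge for each unit it requires, and a cost $\kappa_\pi\ge0$ of providing one unit of output. A ***consumer*** $c$ has an edge from each good in a set $G_c$, with values $v_c(g)\ge0$, and obtains the value of the best good it acquires. We fix $R>0$ such that no value exceeds $R$. An ***instance*** is a network with its costs and values.

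An ***allocation*** is a set of edges. It is ***feasible*** if each good is provided as often as it is acquired, and each producer that provides its output acquires all of its inputs. A producer that acquires an input without providing its output is a ***dead end***. The value of an allocation is total consumer value less total cost. A feasible allocation of maximum value is ***efficient***.

We also borrow a reduction from Walsh and Wellman's proof for polytrees. The ***normal form*** of a network replaces each consumer $c$ by:

- a private good $g_c$;
- a ***terminal***, which wants one unit of $g_c$ and values it at $R$; and
- for each $g\in G_c$, a ***converter***, which is a producer that turns $g$ into $g_c$ at cost $R-v_c(g)$.

Let $m$ be the number of edges of the normal form, at most three times the original number. Its producers and terminals form the set $J$ of ***activities***. Activity $j$ has a net output vector $\nu_j$, indexed by goods, and a weight $w_j$. The weight is $-\kappa_j$ for a producer and $R$ for a terminal.

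**Definition 1 (plan, lead)** *A* plan *is a set $X\subseteq J$ with $\sum_{j\in X}\nu_j=0$. Its value is $w(X)=\sum_{j\in X}w_j$. An instance has* lead *$\Delta>0$ if the value of one plan exceeds that of every other plan by at least $\Delta$.*

Plans correspond to the feasible allocations that have no dead ends and give each consumer at most one good. Some plan is efficient, since we can repeatedly cancel the purchase and production of an unused unit without losing value.

## 3. Resource Contention and Ascending Offers

In SAMP-SB, offers never decrease. A producer without inputs offers its cost once. A consumer of a single good, when losing, offers the quoted price plus an increment $\delta_b$ unless this exceeds its value. These rules already prevent a guarantee on CONTEST, whatever the assembler does.

**Observation 1** *Run the SAMP-SB auctions on CONTEST with $0<\delta_b<1$, $v_3=3$, and $(v_1,v_2)\in\{(1,1),(1,4),(4,1)\}$. Let all agents except the assembler follow SAMP-SB, and let the assembler learn about $(v_1,v_2)$ only from its quotes. Suppose that every run ends, and leaves the assembler feasible and without a loss. Then the assembler never operates in case $(1,1)$, so the value attained there is at most 2 rather than 3.*

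This is a form of the familiar exposure problem (Milgrom, 2000). It leads us to let bidders retreat from inputs they cannot use.

## 4. Price Systems

### 4.1 Price Equilibrium

At nonnegative prices $p$, an agent's ***surplus*** is its value and receipts less its cost and payments. Let $H_a(p)$ be the largest surplus agent $a$ could obtain at $p$, where a producer may sell its output only if it buys all of its inputs.

**Definition 2 ($\varepsilon$-equilibrium)** *A feasible allocation is an* $\varepsilon$-equilibrium *at prices $p\ge0$ if each agent $a$ has surplus at least $\max(0,H_a(p)-\varepsilon)$. A* competitive equilibrium *is a $0$-equilibrium.*

This is Walsh and Wellman's $\lambda$-$\delta$-competitive equilibrium with $\lambda=0$ and $\delta_b=\delta_s=\varepsilon$. The value of a feasible allocation is the sum of the surpluses, so an $\varepsilon$-equilibrium is within $|A|\varepsilon$ of the efficient value.

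In the normal form, the surplus from performing activity $j$ is $\sigma_j(p)=w_j+\nu_j\cdot p$. For every plan $X$ and all real prices,
$$\sum_{j\in X}\sigma_j(p)=w(X).\tag{1}$$
Real prices $p$ ***support*** $X$ if $\sigma_j(p)\ge0$ for $j\in X$ and $\sigma_j(p)\le0$ for $j\notin X$.

### 4.2 Existence of Competitive Equilibrium

**Definition 3 (priceable network)** *A network is* priceable *if it has a competitive equilibrium for every choice of nonnegative costs and values.*

Let $P=\{x\in[0,1]^J:\sum_jx_j\nu_j=0\}$. The linear programming criterion of Bikhchandani and Mamer (1997) takes the following form.

**Observation 2** *A network is priceable iff $P$ is integral, that is, iff every vertex of $P$ is the indicator vector of a plan.*

Priceable networks go well beyond the two classes of Walsh and Wellman.

1. Suppose that every undirected cycle passes an even number of times between two input edges of one producer. Then the matrix $(\nu_j)$ is totally unimodular (Commoner, 1973), so $P$ is integral. This family contains both of their classes.
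2. Given a graph, create a good with one supplier for each maximal clique. For each vertex, create a producer that needs all cliques containing that vertex and serves a consumer of its own. Then $P$ is integral exactly when the graph is perfect (Chvátal, 1975).
3. Let producers make one final good, for a single consumer, from arbitrary sets of raw goods with one supplier each. Then $P$ is an integral simplex. Every 0–1 matrix occurs here as a submatrix, up to sign, so priceable networks can have exponentially large subdeterminants.

### 4.3 Approximate Price Equilibrium

A network is ***trimmed*** if every good has at least one potential seller and one potential buyer. On such networks, guaranteed existence forces approximate equilibrium prices to lie near exact ones.

**Theorem 3** *Let $p$ be the prices of an $\varepsilon$-equilibrium on a trimmed priceable network. Then some competitive equilibrium has prices $p^*$ with $|p^*(g)-p(g)|\le m|A|\varepsilon$ for all $g\in G$.*

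The bound involves no subdeterminants. The lemma behind it, Lemma 11, is also what makes the protocol fast.

## 5. SRMP Protocol

We call the protocol ***SRMP*** (Simultaneous Reversible (M+1)st Price). It operates on the normal form, with each consumer running its own converters, terminal, and private auction internally. Messages are delivered reliably, with arbitrary finite delays. The participants know $R$ and the target accuracy $\varepsilon$, but need not know the size or shape of the network.

### 5.1 Auction Mechanism

Two preliminary sweeps trim the network, each sending one bit along each edge. The downstream sweep marks a good ***obtainable*** if one of its producers has only obtainable inputs. The upstream sweep marks an obtainable good ***open*** if a terminal wants it, or if it is an input to a producer with only obtainable inputs and an open output. An activity withdraws unless all of its goods are open. Unobtainable goods receive price $R$, and the remaining goods that are not open receive price 0.

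Each open good has an auction, which receives one offer per incident edge in each round. If there are $M$ sell offers, the auction ranks all offers from highest to lowest, breaking ties arbitrarily. The winners are the buy offers among the first $M$ and the sell offers outside the first $M$. These two groups have equal size. The price is the (M+1)st offer in the ranking.

Messages carry round numbers. An auction tells its bidders which of their offers won round $t$ once it has all offers for that round. On receiving its first offer for round $t+1$, it ***calls*** all of its bidders to that round. This is a demand-driven form of local synchronization (Awerbuch, 1985).

The system is ***quiescent*** when no message is in transit and none is due to be sent, a condition that can be detected by local messages (Wellman & Walsh, 2000). Only then does trade occur. The winners of each auction's last round trade, and its final price is its last price clipped to $[0,R]$. Clipping never changes the price of a traded good (Lemma 9).

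### 5.2 Bidding Policies

A terminal always offers $R$. A producer $\pi$ keeps an offer $b_e$, initially zero, for each edge $e$ in its set $I_\pi$ of input edges. It offers its output at the break-even price $\kappa_\pi+\sum_{e\in I_\pi}b_e$. After round $t$ it sets
$$
b_e\leftarrow\begin{cases}
b_e+\delta_t&\text{if it won its output and lost } e,\\
b_e-\delta_t&\text{if it lost its output and won } e,\\
b_e&\text{otherwise.}
\end{cases}
$$
Offers may become negative. Every remaining agent bids in round 1. Once an agent has all of its round-$t$ results, it sends all of its round-$(t+1)$ offers if any of them has changed, or as soon as it is called.

The increments $\delta_t$ follow a fixed schedule of ***epochs*** $h=1,2,4,8,\ldots$. Epoch $h$ uses the increments $R,R/2,\ldots,R/2^{h-1}$ for $h^4$ rounds each, and then $R/2^h$ for $h^5$ rounds. Offers are never reset.

To remove ties between plans, each producer, including each converter, may add a fixed ***surcharge*** in $[0,\varepsilon]$ to its cost before bidding. For $0<\varepsilon\le R$ we consider two rules.

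- ***Random surcharges*** are independent and uniform on $[0,\varepsilon]$.
- ***Serial surcharges*** assume that the producers have distinct numbers in $\{1,\ldots,m\}$. With $\eta=R/\lceil2R/\varepsilon\rceil$, producer $i$ rounds its cost up to a multiple of $\eta$ and adds $\eta2^{-i}$.

### 5.3 Properties of SRMP

The following results hold for all message delays and all tie-breaking decisions of the auctions. A round uses $O(m)$ messages.

#### 5.3.1 Convergence to Quiescence

**Theorem 4** *If the network is priceable and the instance, including any surcharges, has lead $\Delta\in(0,R]$, then SRMP reaches quiescence within $O((m+\log(R/\Delta))^5)$ rounds.*

#### 5.3.2 Efficiency and Convergence to Price Equilibrium

**Theorem 5** *On any network, with surcharges in $[0,\varepsilon]$ for some $\varepsilon\ge0$, a quiescent state of SRMP is an $\varepsilon$-equilibrium for the true costs and values, and has no dead ends.*

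Thus no decommitment phase is needed. If a priceable network has a unique efficient plan, Theorems 4 and 5 show that SRMP without surcharges reaches an exact competitive equilibrium. Our main theorem needs no uniqueness.

**Theorem 6** *On every priceable network, for all nonnegative costs, all values in $[0,R]$, and all $\varepsilon\in(0,R]$, SRMP reaches quiescence at an $\varepsilon$-equilibrium without dead ends within $O((m+\log(R/\varepsilon))^5)$ rounds. The bound holds always with serial surcharges, and in expectation with random surcharges.*

With integer costs and values and $\varepsilon<1/|A|$, the allocation is exactly efficient.

#### 5.3.3 Limits of Convergence

No protocol can guarantee arbitrarily accurate equilibria on a larger class of networks.

**Corollary 7 (to Theorem 6)** *The following are equivalent for a network:*

1. *It is priceable.*
2. *SRMP with serial surcharges reaches quiescence for all costs and values and all $\varepsilon\in(0,R]$.*
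3. *An $\varepsilon$-equilibrium exists for all costs and values and all $\varepsilon>0$.*

Nor should we expect a polynomial bound that assumes existence only for the instance at hand.

**Observation 8** *Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds a $1/(2|A|)$-equilibrium in every integer instance that has a competitive equilibrium.*

## 6. Related Literature

### 6.1 Price-Based Analysis and Auction Theory

A center that knows all the data can solve priceable networks by linear programming. Paes Leme and Wong (2015) compute equilibrium prices, whenever they exist, by a central cutting-plane method using aggregate demand. Fujishige and Yang (2025) give a dynamic auction for the unimodular demand types of Baldwin and Klemperer (2019), in which one auctioneer coordinates all prices. In SRMP the auctions are separate, and bidders react only to winning and losing.

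The closest decentralized results concern bilateral trading networks. Lock et al. (2025) prove that best-response negotiation terminates almost surely on forests, and on 2-sparse networks with full substitutability. Finster et al. (2026) extend termination to 3-sparse networks with full substitutability, and to finite valuations that are additive in sales or in purchases. They also use subgradient arguments to show that, for finite valuations, prices approach a neighborhood of equilibrium whenever one exists. Their rates depend on a sharpness constant of the market, which can be taken to be 1 under full substitutability. They show that negotiation may cycle near equilibrium prices with a lasting loss of welfare. Lemmas 11 and 13 supply a polynomial bound of this sharpness type in the presence of complementary inputs, and Theorem 6 gives termination with a feasible, nearly efficient allocation. First-order methods for linear programming have polynomial bounds for totally unimodular matrices and, more generally, for polynomially bounded circuit imbalance (Cole et al., 2023). Priceable networks need not satisfy either condition.

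Several of our tools are standard. The bidding rule is a subgradient step for a Lagrangian decomposition (Guignard & Kim, 1987). Geometrically decreasing steps for sharp functions were analyzed by Goffin (1977). Our last phase follows the perceptron argument (Novikoff, 1962), and random surcharges follow the isolation lemma (Mulmuley et al., 1987). The capping of large surpluses in Lemma 11 is in the spirit of the variable fixing of Tardos (1986). The new step is to derive a polynomial error bound from priceability alone.

### 6.2 Supply Chain Formation

Winsper and Chli (2013) and Penya-Alba et al. (2012, 2013) replace the bidding of SAMP-SB by max-sum message passing, and report better supply chains in experiments. Max-sum is exact on acyclic factor graphs, but we know of no convergence guarantee for these methods on all priceable networks. Babaioff and Nisan (2004) and Babaioff and Walsh (2005) obtain incentive compatibility on restricted supply chains, a question we do not address.

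## 7. Extensions and Future Work

SRMP cannot become quiescent on an instance that has no $\varepsilon$-equilibrium. In practice it would need a deadline and a fallback, and we prove no welfare guarantee for that case. We have not tried to minimize the exponent 5. We also leave open whether a comparable guarantee holds when auctions quote without waiting for all bidders. Finally, offers that can be lowered give strategic agents new options, which remain to be analyzed.

## Appendix A. Proofs

We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$. In the normal form, $E_j$ is the set of edges of activity $j$, and $g(e)$ is the good on edge $e$. Each activity has one ***principal edge***: the output edge of a producer, or the only edge of a terminal. All other edges are input edges of producers, and they form the set $I$.

Given a plan $X^*$, put $\chi_j=1$ for $j\in X^*$ and $\chi_j=-1$ otherwise, and put $\chi_e=\chi_j$ for $e\in E_j$. For a plan $X$, let $D(X)$ be the set of edges of the activities that lie in exactly one of $X$ and $X^*$.

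### A.1 Proof of Observation 1

Suppose that the assembler operates at the end of some run for $(1,1)$. Then both $c_1$ and $c_2$ eventually decline to bid while losing. By symmetry, let $c_1$ do so first. Through this decision, the run is also a run for $(1,4)$, and we continue it with those values.

The quote that $c_1$ declined has $p(1)>1-\delta_b>0$. As the only sell offer is zero, the assembler was winning good 1. Offers never fall and $c_1$ never bids again, so the assembler finally buys good 1 at a positive price. If it does not operate, it loses money. If it operates, then $c_2$ has stopped bidding, so $p(2)>4-\delta_b>3\ge p(3)$, and it again loses money. Both outcomes contradict the hypothesis. □

### A.2 Proof of Observation 2

**Lemma 9** *Let $p$ support a plan $X$, where costs include surcharges in $[0,\varepsilon]$.*

1. *For $R\le R'\le\infty$, clipping $p$ to $[0,R']$ preserves support and changes no price of a good traded in $X$.*
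2. *If $p\ge0$, then $X$ is an $\varepsilon$-equilibrium at $p$ for the original instance.*

*Proof.* Every traded good has a producer in $X$, whose inputs are traded and whose surplus is nonnegative. Induction in the downstream direction shows that traded goods have nonnegative prices. Every traded good also has a buyer in $X$. Its price is at most $R$ if the buyer is a terminal, and at most the buyer's output price otherwise. Induction in the upstream direction bounds the price by $R$. Hence clipping does not affect the members of $X$.

The clipping map $\phi$ is nondecreasing and subadditive, and $\phi(\kappa)\le\kappa$ for $\kappa\ge0$. A producer $\pi\notin X$ with output $g$ has $p(g)\le\kappa_\pi+\sum_{e\in I_\pi}p(g(e))$, so the same inequality holds for the clipped prices. A terminal outside $X$ faces a price of at least $R$ before and after clipping. This proves part 1.

For part 2, at nonnegative prices an agent need only consider staying out, producing, or buying one good to consume. A consumer's surcharged surplus from $g$ is the surplus of its terminal plus that of its converter for $g$. If the consumer is served, the terminal and the chosen converter have nonnegative surplus, and the other converters have nonpositive surplus. If it is not served, all of these are nonpositive. Thus every consumer has an option of greatest surcharged surplus, and by support so does every producer. Removing the surcharges raises the surplus of each option by an amount in $[0,\varepsilon]$. □

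*Proof of Observation 2.* If $P$ is integral, an efficient plan maximizes $w\cdot x$ over $P$. Optimal dual multipliers for the balance equations support this plan. Lemma 9 then gives a competitive equilibrium.

Conversely, let the network be priceable, and let $\theta\in\mathbb R^J$. Replacing each $\theta_j$ by $\theta_j+\nu_j\cdot q$ leaves $\theta\cdot x$ unchanged on $P$. Choose $q$ on the original goods in downstream order, making each entry sufficiently negative. Then each original producer has a negative coefficient, which we call $-\kappa_\pi$. Also, the coefficients of each converter and its terminal have a positive sum, which we call $v_c(g)$.

Take a competitive equilibrium for these data, with prices $p$. For $x\in P$, the levels $x_{c,g}$ of a consumer's converters sum to the level of its terminal, which is at most 1. By the balance equations,
$$\theta\cdot x=\sum_\pi x_\pi\sigma_\pi(p)+\sum_{c}\sum_{g\in G_c}x_{c,g}\,(v_c(g)-p(g))\le\sum_aH_a(p),$$
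where $\pi$ ranges over the original producers. The right side is the value of the equilibrium allocation, which is at most the value of the best plan. Every linear objective therefore attains its maximum over $P$ at a plan. □

### A.3 Proof of Theorem 3

In the next two lemmas, the normal form is trimmed, has at most $m$ edges, and has an integral polytope $P$.

**Lemma 10** *Let $\theta\in\mathbb R^J$, and let $X^*$ maximize $\sum_{j\in X}\theta_j$ among plans. Then there is a vector $q$ with $\chi_j(\theta_j+\nu_j\cdot q)\ge0$ for all $j$, and $|q(g)|\le\|\theta\|_1$ for all $g$.*

*Proof.* By integrality, $X^*$ is optimal over $P$, so duality gives $q$ satisfying the sign conditions. It remains to bound $q$.

Put $z_j=\nu_j\cdot q$. The $z_j$ sum to zero over any plan. For $j\in X^*$ we have $z_j^-\le|\theta_j|$, and hence
$$\sum_{j\in X^*}z_j^+=\sum_{j\in X^*}z_j^-\le\sum_{j\in X^*}|\theta_j|.$$
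For $j\notin X^*$ we have $z_j^+\le|\theta_j|$. Consequently every plan $X$ satisfies
$$\sum_{j\in X}z_j^-=\sum_{j\in X}z_j^+\le\sum_{j\in J}z_j^+\le\|\theta\|_1.\tag{2}$$

Next, every good is traded in some plan. To see this, give each terminal level 1. Visit the goods in upstream order, dividing the total demand for each good equally among its producers. Since the network is trimmed, this gives a balanced vector with all entries positive. A small multiple of it lies in $P$, and is thus a convex combination of plans. Every activity belongs to one of these plans.

Fix a good $g$ and a plan $X$ that trades it. For each good, match the units provided in $X$ one-to-one with the units acquired. Let $S\subseteq X$ consist of one producer of $g$, the producers matched to its inputs, the producers matched to their inputs, and so on. By acyclicity, no member of $S$ uses $g$. The matching therefore pairs the input edges of $S$ with the outputs of all members except the first. Thus $\sum_{j\in S}\nu_j$ is the unit vector of $g$, and $q(g)=\sum_{j\in S}z_j$. The bound follows from (2). □

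**Lemma 11** *Let $X^*$ be a plan, and let numbers $u_e$ satisfy $\sum_{e\in D(X)}\chi_eu_e\ge0$ for every plan $X$. Put $U=\sum_e(\chi_eu_e)^-$. Let $u'_e$ be $u_e$ clipped to $[-U,U]$, and put $\theta_j=\sum_{e\in E_j}u'_e$. Then $\chi_e(u_e-u'_e)\ge0$ for all $e$, and there is a vector $q$ such that*
$$\chi_j(\theta_j+\nu_j\cdot q)\ge0\ \text{ for all } j,\qquad |q(g)|\le mU\ \text{ for all } g.$$

*Proof.* If $\chi_eu_e<0$ then $|u_e|\le U$, so $u_e$ is not clipped. Hence every clipped edge has $\chi_eu_e>\chi_eu'_e=U$. This gives the first claim.

For any plan $X$,
$$\sum_{j\in X^*}\theta_j-\sum_{j\in X}\theta_j=\sum_{e\in D(X)}\chi_eu'_e.$$
If no edge of $D(X)$ is clipped, the right side is nonnegative by hypothesis. Otherwise one term equals $U$ and the negative terms total at least $-U$, so it is again nonnegative. Thus Lemma 10 applies, and $\|\theta\|_1\le mU$. □

**Theorem 3** *Let $p$ be the prices of an $\varepsilon$-equilibrium on a trimmed priceable network. Then some competitive equilibrium has prices $p^*$ with $|p^*(g)-p(g)|\le m|A|\varepsilon$ for all $g\in G$.*

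*Proof.* Let $X^*$ be an efficient plan, and extend $p$ by $p(g_c)=R-H_c(p)$. Then converters have nonpositive surplus, and the terminal of $c$ has surplus $H_c(p)$. Hence
$$\sum_j\sigma_j(p)^+=\sum_aH_a(p)\le w(X^*)+|A|\varepsilon.$$
Put $u_f=\sigma_j(p)$ on the principal edge $f$ of each activity $j$, and $u_e=0$ on $I$. By (1), the hypothesis of Lemma 11 holds, and $U=\sum_j\sigma_j(p)^+-w(X^*)\le|A|\varepsilon$. For the resulting $q$,
$$\chi_j\sigma_j(p+q)=\chi_j(u_f-u'_f)+\chi_j(\theta_j+\nu_j\cdot q)\ge0.$$
So $p+q$ supports $X^*$. By Lemma 9, $p^*=(p+q)^+$ gives a competitive equilibrium. Since $p\ge0$, we have $|p^*(g)-p(g)|\le|q(g)|\le m|A|\varepsilon$. □

### A.4 Proof of Theorem 4

**Lemma 12** *The sweeps leave a trimmed network with the same plans. In each of its connected components, either all participants complete round $t+1$ or none begins it. The first case occurs iff round $t$ occurs and some offer in the component changes after it.*

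*Proof.* A producer with only obtainable inputs and an open output has only open goods, so it stays. Hence every open good keeps a seller and a buyer. A good traded in a plan is obtainable, by downstream induction, and open, by upstream induction. No plan is therefore lost.

Everyone completes round 1. Suppose that everyone in a component eventually completes round $t$. If no offer changes, no further offer or call is sent. Otherwise some agent bids in round $t+1$ at all of its auctions. These call their bidders, each of which bids at all of its auctions once it has its round-$t$ results. The calls reach the whole component, so every auction in it completes round $t+1$. □

The offers therefore evolve as in a synchronous run, and we may treat each component separately. The polytope of a component is the face of $P$ on which all other activities are zero. It is integral by Observation 2. The component also inherits the lead $\Delta$. For the rest of this subsection we work in one component, with surcharges included in the costs, and we let $X^*$ be its best plan.

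A vector $b\in\mathbb R^I$ determines all offers. At any real prices $p$, define the ***margin*** $r_e(b,p)$ as offer minus price on a buying edge, and price minus offer on a selling edge. The break-even rule gives
$$\sum_{e\in E_j}r_e(b,p)=\sigma_j(p).\tag{3}$$

Consider a round with offers $b$ and unclipped auction prices $p$. Let $y_e=1$ if the offer on $e$ wins, and $y_e=0$ otherwise. Winning offers have nonnegative margins, and losing offers have nonpositive margins. For $e\in I$, put $s_e=y_e-y_f$, where $f$ is the output edge of the same producer. The bidding rule is then $b\leftarrow b-\delta_ts$. By (1) and (3), the ***gap*** of the round satisfies
$$\Gamma:=\sum_e(\chi_er_e(b,p))^-=\sum_er_e(b,p)^+-w(X^*)=\sum_ey_er_e(b,p)-w(X^*).\tag{4}$$

Fix $\gamma$ with $0<\gamma\le\Delta/(2m)$. Put $\mu_e=1$ on $I$, $\mu_e=|I_\pi|$ on the output edge of $\pi$, and $\mu_e=0$ on terminal edges. Then $\sum_e\mu_e=2|I|\le2m$. Define
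$$B=\{b^*\in\mathbb R^I:\text{ for some real } p^*,\ \chi_er_e(b^*,p^*)\ge\gamma\mu_e\text{ for all } e\}.$$
This set is a projection of a polyhedron, so it is closed. Let $d(b)$ be the Euclidean distance from $b$ to $B$.

**Lemma 13** *The set $B$ is nonempty, and in every round $d(b)\le2m^{3/2}(\Gamma+2m\gamma)$.*

*Proof.* Write $r_e=r_e(b,p)$, and put $u_e=r_e-\chi_e\gamma\mu_e$. For a plan $X\ne X^*$, (1) and (3) give
$$\sum_{e\in D(X)}\chi_eu_e=w(X^*)-w(X)-\gamma\sum_{e\in D(X)}\mu_e\ge\Delta-2m\gamma\ge0.$$
So Lemma 11 applies, with $U\le\Gamma+2m\gamma$. Using its $u'$, $\theta$, and $q$, set
$$p^*=p+q,\qquad b^*_e=b_e+q(g(e))-u'_e\quad(e\in I).$$
Write $r^*_e=r_e(b^*,p^*)$. For $e\in I$ we have $r^*_e=r_e-u'_e$, and therefore
$$\chi_er^*_e-\gamma\mu_e=\chi_e(u_e-u'_e)\ge0.$$
For the principal edge $f$ of activity $j$, (3) gives $r^*_f=r_f+\nu_j\cdot q+\theta_j-u'_f$, and therefore
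$$\chi_fr^*_f-\gamma\mu_f=\chi_f(u_f-u'_f)+\chi_j(\theta_j+\nu_j\cdot q)\ge0.$$
Thus $b^*\in B$. Each of the at most $m$ coordinates of $b^*-b$ has absolute value at most $(m+1)U\le2mU$. □

**Lemma 14** *A round with increment $\delta$ takes $b$ to a vector $b'$ with*
$$d(b')^2\le d(b)^2-2\delta\Gamma-\delta(2\gamma-\delta)\|s\|^2.$$

*Proof.* Let $b^*$ be the point of $B$ nearest to $b$, with associated prices $p^*$. Holding $y$ fixed, put $L(\tilde b)=\sum_ey_er_e(\tilde b,\tilde p)$. This does not depend on $\tilde p$, because each auction has equally many winning buy and sell offers. The function $L$ is affine with gradient $s$, and $L(b)=w(X^*)+\Gamma$ by (4).

Call an edge *wrong* if it wins and its activity is outside $X^*$, or loses and its activity is in $X^*$. Evaluating $L(b^*)$ at $p^*$ gives
$$L(b^*)=w(X^*)-\sum_{e\text{ wrong}}\chi_er_e(b^*,p^*)\le w(X^*)-\gamma\sum_{e\text{ wrong}}\mu_e.$$
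If $s_e\ne0$, then either $e$ or the output edge of its producer is wrong. By the choice of $\mu$, it follows that $\sum_{e\text{ wrong}}\mu_e\ge\|s\|^2$. Hence
$$s\cdot(b-b^*)=L(b)-L(b^*)\ge\Gamma+\gamma\|s\|^2.$$
Expanding $d(b')^2\le\|b-\delta s-b^*\|^2$ proves the lemma. □

**Theorem 4** *If the network is priceable and the instance, including any surcharges, has lead $\Delta\in(0,R]$, then SRMP reaches quiescence within $O((m+\log(R/\Delta))^5)$ rounds.*

*Proof.* Let $h$ be the least power of two with $h\ge\max(4m,\log_2(2mR/\Delta))$. Put $\gamma=R2^{-h}\le\Delta/(2m)$ and $Q=2m^{5/2}$. Suppose that some offer changes after every round through the end of epoch $h$. In all of these rounds, $\gamma\le\delta\le R$ and $1\le\|s\|^2\le m$.

If $d(b)>3Q\delta$, then Lemma 13 gives $\Gamma>3m\delta-2m\gamma\ge m\delta$. Lemma 14 then gives
$$d(b')^2\le d(b)^2-m\delta^2.\tag{5}$$
If instead $d(b)\le3Q\delta$, then $d(b')\le d(b)+\sqrt m\,\delta\le4Q\delta$. In either case,
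$$d(b')\le\max(d(b),4Q\delta).\tag{6}$$

In round 1 we have $b=0$, so buy offers are at most $R$ and sell offers are nonnegative. Also $w(X^*)\ge0$, because the empty set is a plan. Thus $\Gamma\le mR$ by (4), and $d(0)\le3QR$ by Lemma 13. By (6), epoch $h$ begins with $d\le4QR$.

Consider a phase of epoch $h$ with increment $\delta>\gamma$ that begins with $d\le8Q\delta$. It lasts $h^4\ge256m^4=64Q^2/m$ rounds. By (5), the distance is at most $3Q\delta$ at some time during the phase. By (6), the phase ends with $d\le4Q\delta=8Q(\delta/2)$. By induction, the last phase, whose increment is $\gamma$, begins with $d\le8Q\gamma$.

In the last phase, Lemma 14 shows that each round reduces $d^2$ by at least $\gamma^2$. There can be at most $64Q^2=256m^5$ such rounds. But the phase has $h^5\ge1024m^5$ rounds, a contradiction.

By Lemma 12, the component therefore falls silent by the end of epoch $h$. Epoch $k$ has $2k^5$ rounds, so the total is less than $3h^5$. □

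### A.5 Proof of Theorem 5

**Theorem 5** *On any network, with surcharges in $[0,\varepsilon]$ for some $\varepsilon\ge0$, a quiescent state of SRMP is an $\varepsilon$-equilibrium for the true costs and values, and has no dead ends.*

*Proof.* By Lemma 12, no offer changes after the last round of any component. In that round, each activity therefore wins all of its edges or loses all of them. The winning activities form a plan $X$, since every auction is balanced. By (3) and the signs of the margins, the auction prices support $X$ in the trimmed network. By part 1 of Lemma 9, so do the clipped prices.

All final prices lie in $[0,R]$. A withdrawn producer has either an unobtainable input, priced at $R$, or an output that is obtainable but not open, priced at 0. A withdrawn terminal faces price $R$. All withdrawn activities thus have nonpositive surplus. The final prices support $X$ in the whole network, and part 2 of Lemma 9 applies. □

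### A.6 Proof of Theorem 6

**Theorem 6** *On every priceable network, for all nonnegative costs, all values in $[0,R]$, and all $\varepsilon\in(0,R]$, SRMP reaches quiescence at an $\varepsilon$-equilibrium without dead ends within $O((m+\log(R/\varepsilon))^5)$ rounds. The bound holds always with serial surcharges, and in expectation with random surcharges.*

*Proof.* By Theorems 4 and 5, it suffices to bound the lead of the surcharged instance. Distinct plans have distinct sets of producers, since a plan's converters determine its terminals.

For serial surcharges, $\varepsilon/3\le\eta\le\varepsilon/2$, so each surcharge lies in $[0,\varepsilon]$. Both $R$ and the rounded costs are multiples of $\eta$. The values of two distinct plans therefore differ by $\eta(k+\rho)$, where $k$ is an integer and $\rho$ is a nonzero multiple of $2^{-m}$ with $|\rho|<1$. Hence the instance has lead $\Delta=\eta2^{-m}$, and $\log_2(R/\Delta)\le m+\log_2(3R/\varepsilon)$.

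For random surcharges, let $\Delta$ be the smaller of $\varepsilon$ and the difference between the values of the two best plans. If there is only one plan, let $\Delta=\varepsilon$. Suppose that $\Delta<\tau\le\varepsilon$, and take a producer $j$ that lies in exactly one of the two best plans. Then the best value with $j$ and the best value without $j$ differ by less than $\tau$.

For a fixed $j$, given all other surcharges, that event confines the surcharge of $j$ to an interval of length $2\tau$. A union bound gives $\Pr[\Delta<\tau]\le2m\tau/\varepsilon$. Thus $\Delta>0$ almost surely, and for all $k\ge0$,
$$\Pr\big[\log_2(\varepsilon/\Delta)>\log_2(2m)+k\big]\le2^{-k}.$$
It follows that the expectation of $(m+\log(R/\Delta))^5$ is $O((m+\log(R/\varepsilon))^5)$. □

### A.7 Proofs of Corollary 7 and Observation 8

*Proof of Corollary 7.* Statement 1 implies statement 2 by Theorem 6, and statement 2 implies statement 3 by Theorem 5. Assume statement 3, and fix costs and values. There are finitely many allocations, so one of them is an $\varepsilon$-equilibrium for arbitrarily small $\varepsilon$. For this allocation, Definition 2 is a finite system of weak linear inequalities in $(p,\varepsilon)$. The admissible values of $\varepsilon$ form a projection of a polyhedron. This set is closed, so it contains 0. □

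*Proof of Observation 8.* We reduce from exact cover by 3-sets, which is NP-complete (Garey & Johnson, 1979). Each of the $3k$ elements becomes a good with one supplier of cost zero. Each triple becomes a producer of cost zero, which turns its three elements into a good wanted by one consumer of value 3.

If an exact cover exists, it forms a competitive equilibrium of value $3k$, with price 1 on elements and price 3 on outputs. Any $1/(2|A|)$-equilibrium then has integer value at least $3k-1/2$, so it serves $k$ consumers and exhibits an exact cover. Running the supposed algorithm for its time bound and checking the output would decide the problem. □

## References

Awerbuch, B. (1985). Complexity of network synchronization. *Journal of the ACM*, 32.

Babaioff, M., & Nisan, N. (2004). Concurrent auctions across the supply chain. *Journal of Artificial Intelligence Research*, 21.

Babaioff, M., & Walsh, W. E. (2005). Incentive-compatible, budget-balanced, yet highly efficient auctions for supply chain formation. *Decision Support Systems*, 39.

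Baldwin, E., & Klemperer, P. (2019). Understanding preferences: "Demand types", and the existence of equilibrium with indivisibilities. *Econometrica*, 87.

Bikhchandani, S., & Mamer, J. W. (1997). Competitive equilibrium in an exchange economy with indivisibilities. *Journal of Economic Theory*, 74.

Chvátal, V. (1975). On certain polytopes associated with graphs. *Journal of Combinatorial Theory B*, 18.

Cole, R., Hertrich, C., Tao, Y., & Végh, L. A. (2023). A first order method for linear programming parameterized by circuit imbalance. arXiv:2311.01959.

Commoner, F. G. (1973). A sufficient condition for a matrix to be totally unimodular. *Networks*, 3.

Finster, S., Goldberg, P. W., Lock, E., & Tullii, M. (2026). Decentralized dynamics in trading networks. arXiv:2602.20868.

Fujishige, S., & Yang, Z. (2025). A universally efficient dynamic auction for all unimodular demand types. *Mathematics of Operations Research*.

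Garey, M. R., & Johnson, D. S. (1979). *Computers and Intractability*. Freeman.

Goffin, J.-L. (1977). On convergence rates of subgradient optimization methods. *Mathematical Programming*, 13.

Guignard, M., & Kim, S. (1987). Lagrangean decomposition: A model yielding stronger Lagrangean bounds. *Mathematical Programming*, 39.

Lock, E., Evans, B. P., Kreacic, E., Bhatt, S., Koppel, A., Ganesh, S., & Goldberg, P. W. (2025). Decentralized convergence to equilibrium prices in trading networks. arXiv:2412.13972.

Milgrom, P. (2000). Putting auction theory to work: The simultaneous ascending auction. *Journal of Political Economy*, 108.

Mulmuley, K., Vazirani, U. V., & Vazirani, V. V. (1987). Matching is as easy as matrix inversion. *Combinatorica*, 7.

Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*.

Paes Leme, R., & Wong, S. C. (2015). Computing Walrasian equilibria: Fast algorithms and structural properties. arXiv:1511.04032.

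Penya-Alba, T., et al. (2012). A scalable message-passing algorithm for supply chain formation. In *AAAI*.

Penya-Alba, T., et al. (2013). CHAINME: Fast decentralized finding of better supply chains. In *AAMAS*.

Tardos, É. (1986). A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*, 34.

Walsh, W. E., & Wellman, M. P. (2003). Decentralized supply chain formation: A market protocol and competitive equilibrium analysis. *Journal of Artificial Intelligence Research*, 19. arXiv:1107.0021.

Wellman, M. P., & Walsh, W. E. (2000). Distributed quiescence detection in multiagent negotiation. In *ICMAS*.

Winsper, M., & Chli, M. (2013). Decentralized supply chain formation using max-sum loopy belief propagation. *Computational Intelligence*, 29.
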